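# Basis Selection from Incoherent Tight Frames: The Exact Threshold of Basis Pursuit for Random Supports and Signs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Experiments have long indicated that Basis Pursuit performs as well on pairs of orthobases, and on other structured dictionaries, as on Gaussian ones. We prove that the thresholds for exact recovery coincide. Consider real $N\times M$ unit-norm tight frames with $N/M\to\delta\in(0,1)$, and weights with uniformly random support, independent random signs, and arbitrary magnitudes. If $M\le 2N$ and the coherence is $o(1/\log M)$, then with probability tending to one, Basis Pursuit recovers the weights exactly below the Donoho–Tanner curve and fails above it. For larger $M/N$, the same holds with coherence $o(1/(\log M\log\log M))$. The dictionary need not be random. In particular, every pair of orthobases with coherence $o(1/\log N)$ has its threshold at approximately $0.386N$ nonzero weights, and coherence $O(1/\log N)$ does not suffice. The proof combines a state evolution theorem that is valid at every individual coordinate with a procedure that repairs approximate dual certificates without a restricted isometry property.**

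***Index Terms*—Basis Pursuit, basis selection, coherence, phase transitions, sparse representations, universality.**

## I. Introduction

The overcomplete dictionaries used in signal processing are usually assembled from structured transforms, whereas the sharpest theory of basis selection concerns matrices with independent entries. Whether this theory applies to those dictionaries is therefore a question of both theoretical and practical interest.

In the noiseless problem we observe

$$t=\Phi w_0, \tag{1}$$

where $\Phi\in\mathbb R^{N\times M}$ has rank $N<M$ and $w_0$ has $k$ nonzero entries. Basis Pursuit [1] solves

$$\min_w\|w\|_1\quad\text{s.t. } t=\Phi w. \tag{2}$$

Wipf and Rao [2] speak of a *structural error* when the global minimum of such a cost function misses the sparsest solution. With $N=20$, $M=40$, and $k=7$, they found that Basis Pursuit failed in 22.3% of trials with Gaussian dictionaries and in 21.8% of trials with a pair of orthobases. Large experiments later exhibited the same agreement, along the entire phase transition curve, for many structured and deterministic dictionaries [3], [4].

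We prove the asymptotic form of this observation. For real tight frames of bounded redundancy, and for random supports and signs, a logarithmic bound on the coherence forces the threshold for exact recovery to equal the Gaussian one.

### A. Current Guarantees

For Gaussian dictionaries, the threshold was determined in [5]. We use the formula from [6]. Let $\xi\sim\mathcal N(0,1)$ and

$$\psi(p)=\min_{\lambda\ge0}\left[p(1+\lambda^2)+(1-p)\,\mathrm E(|\xi|-\lambda)_+^2\right]. \tag{3}$$

This function is continuous and increasing on $(0,1)$. If $N/M\to\delta$ and $k/M\to p$, recovery succeeds when $\psi(p)<\delta$ and fails when $\psi(p)>\delta$. The result extends to matrices with independent non-Gaussian entries [7], [8].

Guarantees based on coherence are much weaker. For pairs of orthobases, worst-case results reach sparsity of order $\sqrt N$ [9], [10]. With random supports and signs, one reaches order $N/\log M$, first for spikes and sinusoids [11] and then for tight frames whose coherence is a small multiple of $1/\log M$ [12], [13]. These results give neither a linear sparsity level nor its constant.

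The closest work is that of Dudeja, Lu, and Sen [14], [15] and of Wang, Zhong, and Fan [16]. They prove universality of approximate message passing, and in [15] of strongly convex regularized regression, for classes that include randomly signed Hadamard and cosine transforms. These results describe averages over coordinates, such as the mean squared error. They assume that the off-diagonal entries of the relevant matrices are at most $M^{-1/2+o(1)}$. We need only a logarithmic bound, and we obtain exact recovery.

### B. Exact versus Approximate Recovery

Exact recovery requires a dual certificate that satisfies all of $M$ constraints. A limit theorem for averages can leave a small fraction of them violated. For independent entries, the violations can be repaired because small sets of columns are uniformly well conditioned [7]. This is false here: the spike–Hadamard dictionary can have null vectors with only $2\sqrt N$ nonzero entries. Moreover, our assumptions allow $\Phi$ to split into blocks of polylogarithmic size, and recovery must succeed in every one of them.

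We therefore prove a limit theorem for each coordinate separately. We then remove the violations by repeated truncation, using Gaussian concentration in place of restricted isometry.

Several ingredients come from earlier work. Building a certificate by message passing is an idea of [7]. Divergence-free iterations appear in [17] and [14]. Repeated truncation was used under restricted-isometry-type assumptions in [18], [19]. Our route to Gaussian limits through products of gradients follows [20].

### C. Organization of Paper

Section II states the main theorem. Sections III and IV develop the two tools just described, and Section V applies them on both sides of the threshold. Section VI treats specific dictionaries and the sharpness of the coherence condition. The Appendix proves the coordinatewise limit theorem.

## II. The Recovery Threshold

### A. Model Formulation

We consider a deterministic sequence of dictionaries with $\delta_M\triangleq N/M\to\delta\in(0,1)$. Let $P$ be the orthogonal projector onto the row space of $\Phi$, and define

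$$\mu\triangleq\max_{i,j}|(P-\delta_MI)_{ij}|. \tag{4}$$

For a unit-norm tight frame, $P=\delta_M\Phi^T\Phi$, so $\mu$ is $\delta_M$ times the usual coherence. Tightness is not otherwise needed. Our assumption is that

$$\big[M\le2N\ \text{ and }\ \mu\log M\to0\big]\qquad\text{or}\qquad \mu\log M\log\log M\to0. \tag{5}$$

Let $s=\operatorname{sign}(w_0)\in\{-1,0,1\}^M$ have support $S$. We take $S$ uniform among sets of size $k$, with independent symmetric signs on $S$. The magnitudes of the nonzero weights are arbitrary and may depend on $s$ and $\Phi$. Define

$$\Delta_s(h)\triangleq\sum_{j\in S}s_jh_j-\sum_{j\notin S}|h_j|,\qquad \mathcal K\triangleq\{h:\Phi h=0,\ \|h\|_1\le1\}.$$

For $\epsilon>0$,

$$\|w_0-\epsilon h\|_1\ge\|w_0\|_1-\epsilon\Delta_s(h), \tag{6}$$

with equality when $\epsilon$ is small. Recovery is thus decided by the sign of $\Delta_s$ on the null space. We write w.h.p. for "with probability tending to one."

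### B. Main Result

*Theorem 1:* In the model above, let $k/M\to p\in(0,1)$.

(a) Suppose that $\psi(p)<\delta$ and (5) holds. There is $c=c(\delta,p)\in(0,1)$ such that w.h.p.

$$\Delta_s(h)\le-c\|h\|_1\quad\text{whenever }\Phi h=0. \tag{7}$$

On this event, every $w_0$ with sign vector $s$ is the unique solution of (2).

(b) Suppose that $\psi(p)>\delta$ and $\mu^2\log M\to0$, which is implied by (5). Then w.h.p. no $w_0$ with sign vector $s$ solves (2).

The margin in (7) also gives stability. Let $w$ have the signs $s$ on $S$ and arbitrary entries elsewhere, and let $\|\hat w\|_1\le\|w\|_1$. The vector $h=w-\hat w$ satisfies $\Delta_s(h)\ge-2\|w_{S^c}\|_1$. Applying (7) to $h-Ph$ yields

$$\|\hat w-w\|_1\le\frac2c\big(\|w_{S^c}\|_1+\|P(\hat w-w)\|_1\big).$$

For a unit-norm tight frame, the last norm is at most $\sqrt N\|\Phi(\hat w-w)\|_2$.

### C. Gaussian Representation

Replacing a zero of $s$ by $\pm1$ can only increase $\Delta_s(h)$. By changing $p$ slightly and coupling the supports by inclusion, it therefore suffices to prove Theorem 1 in the *independent model*

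$$s_j=\operatorname{sign}(g_j)\,\mathbf 1(|g_j|\ge a_p), \tag{8}$$

where $g\sim\mathcal N(0,I)$ and $\operatorname{Prob}(|g_j|\ge a_p)=p$.

We use three standard facts. Let $G,G'$ be independent standard Gaussian vectors, and let $G_r=rG+\sqrt{1-r^2}\,G'$. The functions below are locally Lipschitz, with gradients of polynomial growth.

1. *Covariance identity* [20]:
$$\operatorname{Cov}(a(G),b(G))=\int_0^1\mathrm E\langle\nabla a(G),\nabla b(G_r)\rangle\,dr. \tag{9}$$
It implies the Poincaré inequality $\operatorname{Var}a\le\mathrm E\|\nabla a\|_2^2$.

2. *Pisier's inequality* [21]: If $X$ has Jacobian $J$ and $\Upsilon$ is convex, then
$$\mathrm E\,\Upsilon(X(G)-\mathrm EX)\le\mathrm E\,\Upsilon\big(\tfrac\pi2J(G)G'\big). \tag{10}$$
In particular, $\|a-\mathrm Ea\|_{L^q}\le C\sqrt q\,\big\|\|\nabla a\|_2\big\|_{L^q}$ for $q\ge2$, with $C$ absolute.

3. *Isoperimetry* [22]: If a set has Gaussian measure at least $1/2$, then $G$ lies farther than $u$ from it with probability at most $e^{-u^2/2}$.

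Lipschitz constants refer to Euclidean norms. A function is *odd* if it changes sign when all its arguments do, so odd functions of $G$ have mean zero. Constants $C$ never depend on $M$ or on a coordinate index. Convergence *uniformly in $j$* means convergence to the same limit along every sequence $j=j(M)$.

## III. Analysis of Individual Coordinates

Call $f(g,\xi)$ *regular* if it is smooth and odd and all its partial derivatives of positive order are bounded. We write $f_\xi$ for $\partial f/\partial\xi$. Expectations of such functions are taken over independent standard normal arguments, and functions act on vectors entrywise.

*Theorem 2:* Let $W$ be a deterministic symmetric $M\times M$ matrix with $W^2=I+\beta_MW$, where $\beta_M$ converges, and suppose that $\max_{i,j}W_{ij}^2\log M\to0$. Let $f$ be regular with $\mathrm Ef_\xi=0$ and $\mathrm Ef^2=1$. Starting from independent standard Gaussian vectors $g,z^0$, define

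$$z^{n+1}=Wf(g,z^n). \tag{11}$$

For each fixed $n$, the vector $(g_j,z_j^0,\dots,z_j^n)$ converges in distribution and in moments, uniformly in $j$, to a centered Gaussian vector $(g,Z^0,\dots,Z^n)$. All variances equal one, $g$ is independent of the remaining entries, and

$$\mathrm EZ^0Z^{a+1}=0,\qquad \mathrm EZ^{a+1}Z^{b+1}=\mathrm E f(g,Z^a)f(g,Z^b). \tag{12}$$

*Proof:* See the Appendix. ■

This lets us construct vectors in the row space or the null space with a prescribed dependence on $g$.

*Lemma 1:* Assume $\mu^2\log M\to0$, and let $(\Pi,\alpha)$ be either $(P,\delta)$ or $(I-P,1-\delta)$. Let $F$ be regular, with $\mathrm EF_\xi>0$ and

$$\frac{(\mathrm EF_\xi)^2}{\mathrm EF^2}=1-\alpha<\frac{(\mathrm EF_\xi)^2}{\mathrm EF_\xi^2}. \tag{13}$$

There are $C_0\ge1$ and $\kappa\in(0,1)$ with the following property. For every $n$, there are odd $C_0^{n+1}$-Lipschitz functions $z,v$ of $(g,z^0)$ such that $v\in\operatorname{range}\Pi$ and, uniformly in $j$:

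1. $(g_j,z_j)$ converges to a standard Gaussian pair;
2. $F(g_j,z_j)-v_j$ converges to a centered Gaussian of variance at most $C_0\kappa^n$.

Both limits hold in distribution and in moments.

*Proof:* Put $\alpha_M=\operatorname{tr}\Pi/M$, $\tau=(\mathrm EF^2)^{1/2}$, and

$$W=\frac{\Pi-\alpha_MI}{\sqrt{\alpha_M(1-\alpha_M)}},\qquad f=\frac{F/\tau-\sqrt{1-\alpha}\,\xi}{\sqrt\alpha}.$$

Since $\Pi^2=\Pi$, the matrix $W$ satisfies the assumptions of Theorem 2. From $\mathrm E\xi F=\mathrm EF_\xi$ and (13),

$$\mathrm Ef_\xi=0,\qquad \mathrm Ef^2=1,\qquad \mathrm Ef_\xi^2=\frac{\mathrm EF_\xi^2/\tau^2-(1-\alpha)}{\alpha}<1.$$

Choose $\kappa\in(\mathrm Ef_\xi^2,1)$, and let $c_n=\mathrm EZ^nZ^{n+1}$. Expanding $f$ in Hermite polynomials in $\xi$ turns (12) into

$$c_0=0,\qquad c_{n+1}=\sum_{m\ge0}b_mc_n^m,$$

where $b_m\ge0$, $\sum b_m=1$, and $\sum mb_m=\mathrm Ef_\xi^2$. Thus $c_n\in[0,1]$ and $1-c_{n+1}\le\kappa(1-c_n)$. Hence $\mathrm E(Z^n-Z^{n+1})^2\le2\kappa^n$.

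Take $z=z^n$, $x=f(g,z^n)$, and $v=\tau\Pi x/\sqrt{\alpha_M}$. Then

$$v=\tau\big(\sqrt{\alpha_M}\,x+\sqrt{1-\alpha_M}\,z^{n+1}\big),\qquad F(g,z)=\tau\big(\sqrt\alpha\,x+\sqrt{1-\alpha}\,z^n\big).$$

Theorem 2 gives both limits. Oddness and the Lipschitz bounds follow directly from (11). ■

## IV. Analysis of Exceptional Coordinates

The error in Lemma 1 is typically small at each coordinate, but its maximum need not be. We now show that it nevertheless has a small inner product with every element of $\mathcal K$. Define

$$H=I-P/\delta_M,\qquad \nu=\mu/\delta_M,\qquad \rho=\|H\|=\max(1,M/N-1).$$

All entries of $H$ have magnitude at most $\nu$, and $Hh=h$ on the null space. Let $\mathcal S_\eta(x)=\operatorname{sign}(x)(|x|-\eta)_+$ denote soft thresholding. Since $H$ is symmetric,

$$\sup_{h\in\mathcal K}\langle x,h\rangle\le\eta+\sup_{h\in\mathcal K}\langle H\mathcal S_\eta(x),h\rangle. \tag{14}$$

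The next lemma shows that this substitution makes large coordinates much rarer.

*Lemma 2:* Let $x$ be an odd $\Lambda$-Lipschitz function of a standard Gaussian vector, with $\operatorname{Prob}(|x_j|>\eta/2)\le\theta$ for all $j$. Then $x'=H\mathcal S_\eta(x)$ is odd and $\rho\Lambda$-Lipschitz. For an absolute constant $C_1$, all $i$, and all $q\ge2$,

$$\operatorname{Prob}\left(|x_i'|>C_1\Big[\rho\Lambda\sqrt{q\theta}+\frac{q\Lambda^2\nu}{\eta}\Big]\right)\le e^{-q}. \tag{15}$$

*Proof:* The first assertions are immediate. Put

$$b_j=\min\{1,(2|x_j|/\eta-1)_+\},\qquad V=\Big(\sum_jH_{ij}^2b_j^2\Big)^{1/2}.$$

Only coordinates with $|x_j|\ge\eta$ contribute to the gradient of $x_i'$, so $\|\nabla x_i'\|_2\le\Lambda V$ almost everywhere. Also, $\mathrm EV\le\rho\sqrt\theta$, and $V$ is $2\Lambda\nu/\eta$-Lipschitz. Applying (10) to $x_i'$, which has mean zero, and then to $V$, we obtain

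$$\|x_i'\|_{L^q}\le C\sqrt q\,\Lambda\big(\rho\sqrt\theta+C\sqrt q\,\Lambda\nu/\eta\big).$$

Markov's inequality gives (15). ■

*Theorem 3:* Assume (5). There is $q_*=q_*(\delta)$ such that the following holds. Fix $\Lambda\ge1$ and $q\ge\max(q_*,8\log\Lambda)$. For each large $M$, let $x$ be an odd $\Lambda$-Lipschitz function of a standard Gaussian vector with

$$\max_j\operatorname{Prob}\big(|x_j|>1/(2q)\big)\le e^{-q}. \tag{16}$$

Then w.h.p. $\sup_{h\in\mathcal K}\langle x,h\rangle\le3/q$.

*Proof:* Let $d=\lceil\log M\rceil$, and define

$$q_0=q,\qquad q_{r+1}=\min(e^{q_r/6},2d).$$

Let $R$ be the first index with $q_R=2d$. If $q_*$ is large, each step before this cap at least doubles $q_r$, and every two such steps at least exponentiate it. Thus $R$ is at most a constant times the iterated logarithm of $M$, and $\rho^{2R}\le\log\log M$ for large $M$. When $M\le2N$, we have $\rho=1$. Under either alternative in (5), therefore,

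$$\omega\triangleq4C_1\Lambda^2\rho^{2R}\nu\quad\text{satisfies}\quad\omega d\to0.$$

Set

$$\eta_r=1/q_r+\sqrt{\omega q_{r+1}},\qquad x^0=x,\qquad x^{r+1}=H\mathcal S_{\eta_r}(x^r).$$

We claim that for $0\le r\le R$,

$$\max_j\operatorname{Prob}(|x^r_j|>\eta_r/2)\le e^{-q_r}. \tag{17}$$

For $r=0$, this follows from (16). Suppose it holds for some $r<R$. Apply Lemma 2 to $x^r$, which is $\rho^r\Lambda$-Lipschitz, with exponent $q_{r+1}$. It suffices to bound each term of the threshold in (15) by $\eta_{r+1}/4$.

For the first term, $q_r\ge2^rq$ gives $\Lambda\le e^{q_r/8}$ and, for large $q_*$, also $4C_1\rho^{r+1}\le e^{q_r/8}$. Since $q_{r+1}^{3/2}\le e^{q_r/4}$,

$$C_1\rho^{r+1}\Lambda\sqrt{q_{r+1}}\,e^{-q_r/2}\le\frac1{4q_{r+1}}\le\frac{\eta_{r+1}}4.$$

The second term is at most $\omega q_{r+1}/(4\eta_r)$. This is at most $\eta_{r+1}/4$ because $\eta_r\eta_{r+1}\ge\omega q_{r+1}$. This proves (17).

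A union bound at $r=R$ gives $\|x^R\|_\infty\le\eta_R$ with probability at least $1-1/M$. On this event, repeated use of (14) gives

$$\sup_{h\in\mathcal K}\langle x,h\rangle\le\sum_{r=0}^R\eta_r\le\frac2q+\frac1{2d}+C\sqrt{\omega d}\le\frac3q$$

for large $M$. ■

## V. Proof of the Threshold

We work in the model (8), writing $s=s(g)$ also for a single coordinate. The minimizer $\lambda$ in (3) is positive and satisfies

$$p\lambda=(1-p)\,\mathrm E(|\xi|-\lambda)_+. \tag{18}$$

Gaussian integration by parts gives

$$\begin{aligned}\mathrm E(|\xi|-\lambda)_+^2&=\operatorname{Prob}(|\xi|>\lambda)-\lambda\mathrm E(|\xi|-\lambda)_+,\\ \mathrm E\min(\xi^2,\lambda^2)&=\operatorname{Prob}(|\xi|<\lambda)-\lambda\mathrm E(|\xi|-\lambda)_+.\end{aligned} \tag{19}$$

In particular, $\psi(p)=p+(1-p)\operatorname{Prob}(|\xi|>\lambda)$.

We build our functions $F$ from $\chi(g)=\mathbf 1(|g|\ge a_p)$ and $T(x)=\max(-1,\min(1,x))$. To *smooth* them at scale $\zeta$ means the following. Replace $\chi$ by a smooth even function with values in $[0,1]$ that equals one for $|g|\ge a_p$ and zero for $|g|\le a_p-\zeta$. Convolve $T$ with a smooth even probability density supported on $[-\zeta,\zeta]$. The functions $F$ below then become regular. As $\zeta\to0$, the expectations that we use converge uniformly for $u$ in compact subsets of $(0,\infty)$.

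### A. Below the Threshold

*Lemma 3:* If $\psi(p)<\delta$ and (5) holds, then $\mathrm E\sup_{h\in\mathcal K}\Delta_s(h)\to0$.

*Proof:* For $u\ge\lambda$, consider

$$F(g,\xi)=\chi(g)\operatorname{sign}(g)+(1-\chi(g))\,T(\xi/u).$$

Let $\theta(u)=(1-p)\operatorname{Prob}(|\xi|<u)$. Before smoothing, $\mathrm EF_\xi=\theta(u)/u$ and $\mathrm EF_\xi^2=\theta(u)/u^2$. The second ratio in (13) is therefore

$$\theta(u)\ge\theta(\lambda)=1-\psi(p)>1-\delta.$$

At $u=\lambda$, (18) and (19) give $\mathrm EF^2=\theta(\lambda)/\lambda^2$, so the first ratio also exceeds $1-\delta$. As $u\to\infty$, the first ratio tends to zero because $\mathrm EF^2\ge p$.

Choose $u_1$ at which the first ratio is below $1-\delta$. Smooth finely enough to preserve these strict inequalities on $[\lambda,u_1]$. By the intermediate value theorem, some $u$ gives (13) with $\alpha=\delta$. The resulting $F$ satisfies $|F|\le1$, and $F=s$ whenever $s\ne0$.

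Apply Lemma 1 with $\Pi=P$, and put $x=F(g,z)-v$. Because $v$ is orthogonal to the null space,

$$\Delta_s(h)\le\langle F(g,z),h\rangle=\langle x,h\rangle\qquad(h\in\mathcal K).$$

The vector $x$ is odd and $C^{n+1}$-Lipschitz, with $C$ independent of $n$. Moreover,

$$\limsup_{M\to\infty}\max_j\operatorname{Prob}\Big(|x_j|>\frac1{2n^2}\Big)\le2\exp\Big(-\frac1{8C_0n^4\kappa^n}\Big).$$

For every sufficiently large fixed $n$, Theorem 3 therefore applies with $q=n^2$. It gives $\sup_{\mathcal K}\Delta_s\le3/n^2$ w.h.p. This supremum always lies in $[0,1]$, so its mean tends to zero. ■

To obtain a strictly negative margin, we compare two sparsity levels.

*Proof of Theorem 1(a):* Choose $p'>p$ with $\psi(p')<\delta$. Draw $s'$, with support $S'$, from the independent model of density $p'$. Obtain $s$ by deleting each nonzero entry independently with probability $\epsilon=1-p/p'$. By Lemma 3,

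$$Z\triangleq\sup_{h\in\mathcal K}\Delta_{s'}(h)\ge0\quad\text{satisfies}\quad\mathrm EZ\to0.$$

Given $s$, each of its zeros becomes a symmetric sign in $s'$ with probability $\epsilon'=(p'-p)/(1-p)$. Hence

$$\sup_{h\in\mathcal K}\big[\Delta_s(h)+\epsilon'\|h_{S^c}\|_1\big]\le\mathrm E[Z\mid s], \tag{20}$$

and the right side tends to zero in probability. It remains to exclude null vectors that are concentrated on $S$.

Let $a=\epsilon/8$ and $\mathcal K'=\{h\in\mathcal K:\|h_{S'^c}\|_1\le a\}$. This set depends only on $S'$, and

$$\mathrm E\Big[\sup_{h\in\mathcal K'}\sum_{j\in S'}s_j'h_j\,\Big|\,S'\Big]\le a+\mathrm E[Z\mid S'].$$

Let $e_j$ indicate the deletion of $j\in S'$, and define

$$Q=\sup_{h\in\mathcal K'}\sum_{j\in S'}(\epsilon-e_j)|h_j|.$$

Symmetrization replaces $\epsilon-e_j$ by independent signs at the cost of a factor two. The contraction principle then replaces $|h_j|$ by $h_j$ without decreasing the expected supremum [22, Ch. 11]. Thus

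$$\mathrm E[Q\mid S']\le2a+2\mathrm E[Z\mid S'].$$

For $h\in\mathcal K$, we have $\|h\|_2^2\le\|h\|_\infty=\|Hh\|_\infty\le\nu$. So $Q$ is a convex $\sqrt\nu$-Lipschitz function of independent variables in $[0,1]$, and its conditional variance is at most $\nu$ by the convex Poincaré inequality [22, Ch. 3]. Consequently, $Q\le3a$ w.h.p.

On this event, suppose that a null vector has $\|h\|_1=1$ and $\|h_{S^c}\|_1\le a$. Then $h\in\mathcal K'$, and

$$a\ge\sum_{j\in S'}e_j|h_j|\ge\epsilon(1-a)-3a\ge4a,$$

a contradiction. Hence every null vector with $\|h\|_1=1$ has $\|h_{S^c}\|_1>a$. Now (20) gives (7) with $c=\epsilon'a/2$, and (6) gives uniqueness. ■

### B. Above the Threshold

*Proof of Theorem 1(b):* For $u\ge\lambda$, consider

$$F(g,\xi)=\xi+u\,\chi(g)\operatorname{sign}(g)-(1-\chi(g))\,\lambda T(\xi/\lambda).$$

Before smoothing,

$$\mathrm EF_\xi=\mathrm EF_\xi^2=\psi(p),\qquad \mathrm EF^2=\psi(p)+p(u^2-\lambda^2).$$

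By (18), we also have

$$\mathrm E\big[sF-\mathbf 1(s=0)|F|\big]=p(u-\lambda). \tag{21}$$

The second ratio in (13) equals $\psi(p)>\delta$. The first decreases strictly from $\psi(p)$ to zero, and so crosses $\delta$ at some $u>\lambda$. Smooth finely and apply the intermediate value theorem near this point. We obtain a regular $F$ that satisfies (13) with $\alpha=1-\delta$ and for which the left side of (21) is positive.

Choose a smooth even $\chi_1$ with bounded derivative and values in $[0,1]$, vanishing on $[-a_p,a_p]$, and set

$$D(g,x)=\chi_1(g)\operatorname{sign}(g)\,x-(1-\chi_1(g))|x|.$$

Then $\Delta_s(v)\ge\sum_jD(g_j,v_j)$ for all $v$. If $\chi_1$ is close enough to $\mathbf 1(|g|\ge a_p)$, then $b\triangleq\mathrm ED(g,F)>0$.

Apply Lemma 1 with $\Pi=I-P$ and a fixed $n$ for which $\sqrt{C_0\kappa^n}<b/4$. Since $D$ is 1-Lipschitz in $x$, the resulting null vector $v$ satisfies

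$$\mathrm E\sum_jD(g_j,v_j)\ge bM/2$$

for large $M$. The Poincaré inequality bounds the variance of this sum by $C(M+\mathrm E\|v\|_2^2)=O(M)$. Hence $\Delta_s(v)>0$ w.h.p., and equality in (6) shows that $w_0$ is not a minimizer. ■

## VI. Structured Dictionaries

### A. Pairs of Orthobases

Let $\Phi=[\Theta,\Psi]$ with $\Theta$ and $\Psi$ orthogonal. Then $M=2N$ and $2\mu=\max_{i,j}|(\Theta^T\Psi)_{ij}|$. Define $p_*\approx0.193$ by $\psi(p_*)=1/2$. Theorem 1 gives the following.

*Corollary 1:* Suppose that $\max_{i,j}|(\Theta^T\Psi)_{ij}|=o(1/\log N)$, that the support and signs are random, and that $k/N\to r\in(0,1)$. Then w.h.p. Basis Pursuit recovers $w_0$ exactly if $r<2p_*$ and fails if $r>2p_*$.

This covers spikes paired with the Hadamard, Hartley, or discrete cosine basis. The coherence assumption cannot be relaxed from $o(\cdot)$ to $O(\cdot)$.

*Theorem 4:* For every $p\in(0,1)$, there is a sequence of pairs of orthobases with coherence at most $C(p)/\log N$ on which Basis Pursuit fails w.h.p. for random supports and signs with $k/M\to p$.

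*Proof:* Let $b\to\infty$ through powers of two, and put

$$n=\left\lfloor\frac{\log b}{4\log(4/p)}\right\rfloor,\qquad N=bn.$$

Let $A$ be a normalized Hadamard matrix of order $b$, and let $J$ be the $n\times n$ matrix with all entries $1/n$. The matrix

$$U=I_b\otimes J+A\otimes(I_n-J)$$

is orthogonal, and its entries have magnitude at most $1/n+1/\sqrt b\le C(p)/\log N$. It fixes the indicator vector of each of the $b$ blocks. Thus $[I,U]$ has $b$ null vectors with disjoint supports, each having $2n$ nonzero entries equal to $\pm1$.

In the independent model of density $p/2$, the vector $s$ agrees with a given one of these on its support with probability $(p/4)^{2n}\ge b^{-1/2}$. These $b$ events are independent, so w.h.p. one occurs. The corresponding null vector has $\Delta_s(h)=2n>0$. The coupling of Section II-C transfers this to supports of size $k$. ■

### B. Subsampled Transforms

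Let $\Phi$ consist of $N$ uniformly chosen rows of an orthogonal matrix whose entries are $O(M^{-1/2})$. Each $P_{ij}$ is a sum of $N$ terms of size $O(1/M)$, sampled without replacement, and $\mathrm EP=\delta_MI$. Hoeffding's inequality and a union bound give $\mu=O(\sqrt{\log M/M})$ w.h.p. Conditioning on the rows, we conclude that partial Hadamard and cosine transforms have the threshold $\psi(p)=\delta$ for every $\delta\in(0,1)$, when the random support and signs are independent of the rows.

## VII. Conclusions

For random supports and signs, the structural errors of Basis Pursuit begin at the same sparsity level on all sufficiently incoherent real tight frames of a given redundancy. This accounts, in the large-system limit, for the agreement between Gaussian dictionaries and pairs of orthobases reported in [2]. For such pairs, the scale $1/\log N$ in the coherence condition is the right one.

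We do not know whether the factor $\log\log M$ can be removed when $M>2N$, and we have not treated complex weights or the regime $N/M\to0$. The experiments in [2] show a similar agreement for sparse Bayesian learning and FOCUSS. Exact recovery thresholds for those nonconvex methods are not established here.

## Appendix
## Proof of Theorem 2

The Jacobians of (11) are built from products of $W$ and random diagonal matrices. We show that suitably centered products have small entries. This makes the inner products in (9) asymptotically deterministic, which forces a Gaussian limit.

### A. Systems and Words

Since (9) involves two correlated inputs, we treat several copies of (11) at once. A *system* is a finite family of copies with the same $W$ and $f$. Their inputs at coordinate $j$ are fixed linear functions of a standard Gaussian vector of fixed dimension. These vectors are independent across $j$, and together they form $G$. Each input has unit variance, and every $g$-input is independent of every $z^0$-input. Running a system on both $G$ and $G_r$ gives another system, which we call the *doubled system*.

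Let $Y_j^n$ list the $j$th coordinates of $g,z^0,\dots,z^n$ over all copies. Each component $U\in\mathbb R^M$ of this list is an odd Lipschitz function of $G$, with Jacobian $J_U$. By (10), every moment of $U_j$ is bounded uniformly in $j$ and $M$. Convergence in distribution therefore implies convergence of moments. We prove the following by induction.

**(S$_n$)** In every system, $Y_j^n$ converges uniformly in $j$ to a centered Gaussian vector $Y^n$ with unit variances. Its $g$-components are independent of its $z$-components, and (12) holds within and across copies, with each copy using its own $g$.

Assume (S$_n$). We use the following terms.

- A *factor* of depth $n$ is a matrix $D=\operatorname{diag}(\varphi(Y_j^n))$, where $\varphi$ is fixed, even, smooth, and bounded along with all its derivatives.
- The factor is *centered* if $\mathrm E\varphi(Y^n)=0$. In that case, $\max_j|\mathrm ED_{jj}|\to0$.
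- A *word* is a finite product of factors and copies of $W$.
- A *reduced word* has the form $WD_1W\cdots D_mW$, where $m\ge0$ and all factors are centered.

Words are even in $G$ and have bounded operator norms. The diagonal of a factor is a Lipschitz function of $G$. Thus, for an expression that depends on $G$ through finitely many factors, the squared norm of the gradient is at most a constant times the sum of the squared partial derivatives with respect to their entries. Here each occurrence of a factor is treated separately.

Let $d=\lceil\log M\rceil$, and let $\|x\|_*$ be the Euclidean norm of the $d$ entries of $x$ that are largest in magnitude. Separating these entries gives

$$x=x'+x'',\qquad\|x'\|_2=\|x\|_*,\qquad\|x''\|_\infty\le\|x\|_*/\sqrt d. \tag{22}$$

Write $B_i$ for row $i$ of $B$, $|B|_\infty$ for the largest magnitude of an entry, and $\circ$ for the entrywise product. Our second induction statement is as follows.

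**(L$_n$)** In every system, every reduced word $B$ of depth $n$ satisfies $\max_i\|B_i\|_*\to0$ in probability.

By boundedness, this implies $\mathrm E|B|_\infty^2\to0$.

By centering the interior factors and using $W^2=I+\beta_MW$, we can write any word as a linear combination, with bounded coefficients, of factors and of products $DBD'$, where $B$ is reduced and $D,D'$ are factors. This follows by induction on the number of copies of $W$. Hence (L$_n$) implies

$$\mathrm E\max_{i\ne j}A_{ij}^2\to0\quad\text{for every word $A$ of depth $n$}. \tag{23}$$

We adopt the convention that the only word of depth $-1$ is $I$.

Differentiating (11) gives

$$J_{z^{a+1}}=W\big[\operatorname{diag}(f_g(g,z^a))J_g+\operatorname{diag}(f_\xi(g,z^a))J_{z^a}\big]. \tag{24}$$

Both diagonal matrices are factors. For $a\le n$, the second is centered by (S$_n$). Each $M\times M$ block of $J_{z^{a+1}}$ is therefore a linear combination of terms $BD$ of depth $a$, with $B$ reduced. The blocks of $J_g$ and $J_{z^0}$ are multiples of $I$.

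Statement (S$_0$) is immediate. We show that (S$_n$) and (L$_{n-1}$) imply (L$_n$), and then that (S$_n$) and (L$_n$) imply (S$_{n+1}$).

### B. Reduced Words Have Small Entries

We induct on the number $m$ of factors, in all systems simultaneously. For $m=0$, we have $\|W_i\|_*\le\sqrt d\,|W|_\infty\to0$. Let $B=WD_1W\cdots D_mW$. For each $a$, write $B=L^aD_aR^a$, where $L^a$ and $R^a$ are shorter reduced words.

*Step 1: An odd sum is small.* Let $L$ be a reduced word of depth $n$ with fewer than $m$ factors, and let $A$ be any word of depth $n-1$. Let $\phi$ be odd, smooth, bounded, and Lipschitz. For a deterministic unit vector $b$, put

$$c_j=b_j\phi(Y_j^n),\qquad y_l=\sum_jc_jA_{jl}L_{jl}.$$

We claim that

$$\sup_b\mathrm E\|y\|_2^2\to0. \tag{25}$$

We use a further induction on the length of $A$. Since $y$ is odd, the Poincaré inequality gives $\mathrm E\|y\|_2^2\le\sum_l\mathrm E\|\nabla y_l\|_2^2$. There are three kinds of derivatives.

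First, differentiating with respect to the entries $\phi(Y_j^n)$ contributes

$$\sum_{j,l}b_j^2A_{jl}^2L_{jl}^2\le C|L|_\infty^2.$$

Second, consider a factor in $L=L'DL''$. Then $\partial y_l/\partial D_{ii}=X_{il}L''_{il}$, where $X=L'^T\operatorname{diag}(c)A$. The Frobenius norm of $X$ is bounded, so this contributes at most $C|L''|_\infty^2$. These first two contributions tend to zero in mean by the induction on $m$.

Third, consider a factor in $A=A'DA''$. Now the derivative is $X_{il}A''_{il}$, where $X=A'^T\operatorname{diag}(c)L$. Its contribution is at most

$$C\max_{i\ne l}(A''_{il})^2+C\sum_l\Big(\sum_jc_jA'_{jl}L_{jl}\Big)^2.$$

The first term tends to zero in mean by (23) at depth $n-1$. The second does so by (25) for the shorter word $A'$. If $A$ has no factors, this third case is absent, which starts the induction. This proves (25).

*Step 2: The mean is small.* We show that $\|\mathrm EB\|\to0$. Since $B=WD_1R^1$, it suffices to bound $\mathrm E\,b^TD_1u$, where $u=R^1b'$, uniformly over deterministic unit vectors $b,b'$. Because $D_1$ is centered, (9) gives

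$$\mathrm E\,b^TD_1u=o(1)+\int_0^1\sum_jb_j\,\mathrm E\big\langle\nabla(D_1)_{jj}(G_r),\nabla u_j(G)\big\rangle\,dr. \tag{26}$$

If $m=1$, then $u$ is deterministic and the integral vanishes. Otherwise, differentiate each factor in $R^1=LD_aR^a$, for $2\le a\le m$. By the chain rule, the integrand in (26) is a finite sum of terms

$$\mathrm E\sum_l(R^ab')_l\,\tilde\phi(Y_l^n(G))\sum_jb_j\,\phi(Y_j^n(G_r))A_{jl}L_{jl}. \tag{27}$$

Here $\phi$ and $\tilde\phi$ are partial derivatives of even functions, so they are odd. The matrix $A$ equals $J_U(G_r)J_{U'}(G)^T$ for two components $U,U'$ of depth at most $n$. By (24), it is a linear combination of words of depth $n-1$ in the doubled system.

The inner sum in (27) is thus of the form treated in Step 1, and (27) has magnitude at most $C\mathrm E\|y\|_2$. This tends to zero for every $r$, uniformly in $b,b'$. It is also bounded uniformly in $r$, since $y$ is the diagonal of $A^T\operatorname{diag}(c)L$. Dominated convergence in (26) proves the claim.

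*Step 3: Each row is small.* Fix $i$. The derivative of $B_i$ in an independent Gaussian direction $G'$ is

$$\sum_a(R^a)^T(L_i^a\circ\gamma^a),$$

where, given $G$, each $\gamma^a$ is centered Gaussian with covariance at most $CI$.

Put $\epsilon_a=\|L_i^a\|_*$, and split $L_i^a$ as in (22). Given $G$, the first part contributes at most $C\epsilon_a$ in expected Euclidean norm. The second part contributes a Gaussian vector whose coordinate variances are at most $C\epsilon_a^2/d$ and have bounded sum. The expected fourth power of its $\ell_4$-norm is then at most $C\epsilon_a^2/d$. Since $\|x\|_*\le d^{1/4}\|x\|_4$, Pisier's inequality (10) yields

$$\mathrm E\|B_i\|_*\le\|\mathrm EB\|+C\sum_a\mathrm E(\epsilon_a+\sqrt{\epsilon_a}).$$

This tends to zero uniformly in $i$, by Step 2 and the induction on $m$.

*Step 4: All rows are small simultaneously.* Fix $\epsilon>0$. For large $M$ and every $i$, the set of inputs on which

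$$\|B_i\|_*\le\epsilon\quad\text{and}\quad\max_a\|L_i^a\|_*\le\epsilon$$

has measure at least $1/2$. By isoperimetry, with probability at least $1-M^{-2}$ this set contains a point $G^\circ$ within distance $2\sqrt d$ of $G$. Telescoping gives

$$B(G)-B(G^\circ)=\sum_aL^a(G^\circ)\operatorname{diag}(e^a)R^a(G),$$

where $e^a$ is the diagonal of $D_a(G)-D_a(G^\circ)$. We have $\|e^a\|_\infty\le C$ and $\|e^a\|_2\le C\sqrt d$. By (22),

$$\|L_i^a(G^\circ)\circ e^a\|_2\le\epsilon\|e^a\|_\infty+\frac{\epsilon}{\sqrt d}\|e^a\|_2\le C\epsilon.$$

Hence $\|B_i(G)\|_*\le C\epsilon$. A union bound over $i$ completes the proof of (L$_n$).

### C. Gaussian Limits

Let $U,U'$ be components of depth at most $n+1$. We claim that, for each $r$,

$$\Gamma_j^{U,U'}(r)\triangleq\big(J_U(G)J_{U'}(G_r)^T\big)_{jj}$$

converges in probability to a constant, uniformly in $j$.

If both components are inputs, this is immediate. If exactly one is an input, (24) and (L$_n$) show that the limit is zero. Otherwise, the matrix is a linear combination of terms $BDB'$ in the doubled system, where $B$ and $B'$ are reduced and $D$ is an arbitrary factor.

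Write $D$ as a centered factor plus a constant. The centered part gives a reduced word. In the constant part, replace the middle product $W^2$ by $I+\beta_MW$. The term containing $\beta_MW$ is again reduced. The term containing $I$ has one of three forms:

1. the identity, if $B=B'=W$;
2. a reduced word multiplied on one side by a factor, if exactly one of $B,B'$ equals $W$;
3. a shorter expression of the form $BDB'$, otherwise.

Induction on the length, together with (L$_n$), proves the claim.

For a smooth bounded test function $\varphi$ with bounded gradient, (9) now gives

$$\mathrm E\,U_j'\varphi(Y_j^{n+1})=\sum_U\int_0^1\mathrm E\big[\partial_U\varphi(Y_j^{n+1})\,\Gamma_j^{U,U'}(r)\big]\,dr.$$

The quantities $\Gamma_j^{U,U'}(r)$ are uniformly bounded. Let $\Sigma_{U,U'}$ be the integral over $r$ of their limit. Along any sequence $j(M)$, the laws of $Y_j^{n+1}$ are tight, and every subsequential limit $Y$ satisfies

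$$\mathrm E\,Y_{U'}\varphi(Y)=\sum_U\Sigma_{U,U'}\,\mathrm E\,\partial_U\varphi(Y).$$

Applied to complex exponentials, this identifies $Y$ as the centered Gaussian with covariance $\Sigma$. The zero limits found above show that the inputs are independent of all later iterates.

It remains to compute the other covariances. Take two copies, distinguished by a tilde, and put $x=f(g,z^a)$ and $\tilde x=f(\tilde g,\tilde z^b)$, where $a,b\le n$. Since the limits are uniform in $j$, we may compute them by averaging over coordinates. We have

$$\frac1M\mathrm E\langle z^{a+1},\tilde z^{b+1}\rangle=\frac1M\mathrm E\langle x,\tilde x\rangle+\frac{\beta_M}M\mathrm E\langle x,\tilde z^{b+1}\rangle.$$

The last term tends to zero, because Gaussian integration by parts gives

$$\mathrm E\,f(g,Z^a)\tilde Z^{b+1}=\mathrm E[Z^a\tilde Z^{b+1}]\;\mathrm Ef_\xi=0.$$

This proves (12), and $\mathrm Ef^2=1$ gives unit variances. Thus (S$_{n+1}$) holds, completing the induction. ■
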